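# Exact Finite Unrolling for Bilevel Optimization with Non-convex Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolling methods for Bi-Level Optimization (BLO) replace the follower by finitely many gradient steps, and their guarantees carry a truncation error that vanishes only in the limit. We show that this error can be exactly zero at a finite horizon. We start from the scheme of Liu, Liu, Zeng and Zhang, which optimizes the follower's initialization against the worst leader value along the trajectory, and we lengthen one step. For almost every perturbation of a smooth problem on polytopes, their hypothesis for asymptotic convergence then makes a finite unrolling an exact reformulation, with the same value and the same solutions. The follower need not be convex or satisfy strict complementarity. At interior solutions we find the sharp threshold for the long step. For Polyak–Łojasiewicz followers in dimension $m$, we also prove that a warm-started version of the algorithm has only exact stationary limit points at a fixed horizon. A horizon of $m+1$ suffices for this, and exactness generically fails below $m$.

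## 1 Introduction

In BLO, a leader minimizes an Upper-Level (UL) objective subject to a follower solving a Lower-Level (LL) problem. A standard approach in learning is to run finitely many LL steps and differentiate through them. This raises a basic question: can the finite program that is being differentiated have exactly the solutions of the bilevel problem?

**Unrolled Gradient Methods.** For strongly convex followers, unrolling is consistent as the horizon grows [3], and its hypergradient error decays geometrically [4]. Ji et al. [5] prove that the standard method has a non-vanishing error at a fixed horizon. Known remedies use a special relation between the two objectives [6] or a correction that solves a linear system in the LL Hessian [7]. Zhang and Razaviyayn [8] give a complexity theory for non-convex followers in which the finite surrogate itself is the target.

**Non-convex Followers.** Under a Polyak–Łojasiewicz (PL) condition, multiplier and penalty methods have fast rates [9, 10]. Under a parametric Morse condition, unrolling is a biased gradient method along a branch of local minimizers [11]. More general followers are usually relaxed to first-order or second-order stationarity [12]. Such relaxations can change the solution [13].

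**Optimizing the Initialization.** Liu, Liu, Zeng and Zhang [1] introduced the Initialization Auxiliary (IA) and Pessimistic Trajectory Truncation (PTT). They proved that global minimizers of their surrogate converge to bilevel solutions when the first-order relaxation is tight. Their sequel [2] treats further dynamics, again asymptotically. Bolte et al. [11] show that optimizing the initialization against the last iterate alone essentially erases the LL constraint.

**Exactness, Genericity and Long Steps.** Adding a multiple of a stationarity residual to the UL objective is a classical route to exactness [14]. Our objective has no added term and consists only of UL values along one training run. Our genericity argument follows the method of [15, 16], and our main theorem is analogous to Nie's generic finite convergence theorem for the Lasserre hierarchy [17]. Long steps are known to accelerate gradient descent [18]. Here their role is to overshoot.

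### 1.1 Our Motivations and Contributions

In the scheme of [1], the leader can choose an initialization from which the follower approaches its solution entirely from the side that the leader prefers. Every finite trajectory then looks better than the true solution. We show that one long step removes this possibility.

- **Finite exactness.** For generic smooth problems on polytopes, IAPTT with one long step is exact at every large horizon if and only if the first-order relaxation is tight (Theorem 3.1). With finitely many extra inequalities, local tightness is enough (Theorem 3.2).
- **Sharpness.** At an interior solution with least LL curvature $\mu$, a step longer than $1/\mu$ suffices. No schedule with all steps shorter than $1/\mu$ is exact, nor is any with fewer than $m$ steps (Theorem 3.3).
- **Convergence of the iterates.** The results of [1] concern minimizers of the surrogate. For PL followers, we prove that the iterates of a warm-started algorithm approach exact stationary points at an explicit horizon independent of the accuracy (Theorem 3.4).

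## 2 The Proposed Algorithmic Framework

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$. We study

$$
v^*=\min\{F(x,y):x\in X,\ y\in S(x)\},\qquad S(x)=\operatorname*{argmin}_{y\in Y}f(x,y). \tag{1}
$$

Let $\hat S(x)$ be the set of $y\in Y$ with $\langle\nabla_yf(x,y),y'-y\rangle\ge0$ for all $y'\in Y$. The first-order relaxation is

$$
\min\{F(x,y):x\in X,\ y\in\hat S(x)\}. \tag{2}
$$

We call it **tight** if every global solution of (2) is feasible for (1). This is Assumption 3.1(5) of [1]. It implies that (1) and (2) have the same value and solutions.

### 2.1 Initialization Auxiliary and Pessimistic Trajectory Truncation

For positive steps $\alpha_0,\dots,\alpha_{N-1}$, define

$$
y_0=z,\qquad y_{k+1}=\operatorname{Proj}_Y\big(y_k-\alpha_k\nabla_yf(x,y_k)\big),\qquad 
\varphi_N(x,z)=\max_{1\le k\le N}F(x,y_k). \tag{3}
$$

The method of [1] minimizes $\varphi_N$ over $X\times Y$, with all steps below $2/L$. Here $L$ is a Lipschitz constant of $\nabla_yf(x,\cdot)$ on $Y$, uniform in $x\in X$. For every schedule, an initialization $z\in\hat S(x)$ gives a constant trajectory, so $\varphi_N(x,z)=F(x,z)$.

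### 2.2 One Long Step

Fix $\alpha\in(0,1/L]$. We take $N=2K+1$ and the schedule

$$
\underbrace{\alpha,\dots,\alpha}_{K},\ A,\ \underbrace{\alpha,\dots,\alpha}_{K}. \tag{4}
$$

Write $\psi_K$ for the resulting objective. The default choice $A=K\alpha$ introduces no new parameter.

**Definition 2.1.** The surrogate $\psi_K$ is *exact* if its minimum equals $v^*$ and the set of pairs $(x,y_K(x,z))$, as $(x,z)$ ranges over its minimizers, is the solution set of (1).

To see the mechanism, linearize at an interior LL minimizer with Hessian $H\succeq\mu I$. Let $s_i$ be the excess UL value after $i$ short steps. Inserting the long step changes $s_i$ into

$$
(A/\alpha)(s_{i+1}-\tau s_i),\qquad \tau=1-\alpha/A, \tag{5}
$$

because $I-AH=(A/\alpha)(I-\alpha H-\tau I)$. To keep all these values negative, the leader needs $s_i$ to decay more slowly than $\tau^i$. But $s_i=O((1-\alpha\mu)^i)$, which is faster when $A>1/\mu$.

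For unconstrained followers we use the following outer iteration. It differs from that of [1] in the schedule and in the warm-start term with weight $\rho$.

> **Algorithm 1.** For $t=0,1,\dots$:
>
> 1. Run (3) from $(x^t,z^t)$ and choose $\bar k\in\operatorname{argmax}_{1\le k\le N}F(x^t,y_k)$.
> 2. Back-propagate to get the gradient $(g_x,g_z)$ of $F(x,y_{\bar k}(x,z))$ at $(x^t,z^t)$.
> 3. Set $x^{t+1}=\operatorname{Proj}_X(x^t-\theta\eta_tg_x)$.
> 4. Set $z^{t+1}=z^t-\eta_t\big(g_z+\rho\nabla_yf(x^t,z^t)\big)$.

## 3 Theoretical Investigations

All proofs are given in the appendices.

### 3.1 Finite Exactness for BLO with Non-convex Followers

**Assumption 3.1.** The sets $X,Y$ are nonempty compact polytopes, and $F,f\in C^\infty(\mathbb R^{n+m})$.

A property holds **generically** if, for any such data, it holds for

$$
F(x,y)+\langle a,(x,y)\rangle,\qquad f(x,y)+\langle b,y\rangle+\tfrac12\langle Qy,y\rangle
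$$

for Lebesgue almost every $(a,b,Q)\in\mathbb R^{n+m}\times\mathbb R^m\times\mathbb S^m$. Here $\mathbb S^m$ is the space of symmetric matrices. In generic statements all objects, including $L$, refer to the perturbed problem.

Let $\bar u=(\bar x,\bar y)$ be feasible for (2), and put $\bar g=\nabla_yf(\bar u)$. Define

$$
Y_0=\operatorname*{argmin}_{y\in Y}\langle\bar g,y\rangle,\quad V=\operatorname{span}(Y_0-\bar y),\quad \mathcal C=T_{Y_0}(\bar y),\quad \mathcal T=T_X(\bar x)\times\mathcal C,\quad \mathcal E=\mathcal T\cap(-\mathcal T),
$$

where $T$ denotes the tangent cone. Let $\mathcal C^*\subset V$ and $\mathcal T^*\subset\mathbb R^{n+m}$ be the nonnegative dual cones. The cone $\mathcal C$ spans $V$, and $\mathcal T^*$ spans $\mathcal E^\perp$. With $\Pi$ the orthogonal projector onto $V$, put

$$
G(u)=\Pi\nabla_yf(u),\qquad H(u)=\Pi\nabla^2_{yy}f(u)|_V,\qquad c(u)=\Pi\nabla_yF(u).
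$$

Note that $G(\bar u)=0$.

**Definition 3.1.** The point $\bar u$ is *regular* if the following hold, with $H=H(\bar u)$ and $c=c(\bar u)$.

- **(R1)** $DG(\bar u)\,\mathcal E=V$.
- **(R2)** $\nabla F(\bar u)=DG(\bar u)^\top\lambda+\zeta$ for some $\lambda\in\operatorname{ri}\mathcal C$ and $\zeta\in\operatorname{ri}\mathcal T^*$.
- **(R3)** $\langle Hw,w\rangle>0$ for all $w\in\mathcal C\setminus\{0\}$.
- **(R4)** The vectors $H^ic$, $0\le i<\dim V$, span $V$.

Conditions (R1) and (R2) are familiar from complementarity-constrained optimization. Condition (R4) is Kalman's observability condition: the UL values along the trajectory detect every mode of the linearized dynamics. The follower's constraints may be weakly active, and $H$ may be indefinite on $V$.

**Lemma 3.1.** *Generically, every local solution $(\bar x,\bar y)$ of (2) at which $\bar y$ locally minimizes $f(\bar x,\cdot)$ on $Y$ is regular.*

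The next lemma is the core of the paper. A trajectory that comes near a regular solution and never does worse than it must be exactly stationary at step $K$.

**Lemma 3.2.** *Let $\bar u$ be a regular local solution of (2), and let $\mathcal N$ be a neighborhood of it. There are an open neighborhood $\mathcal W$ of $\bar u$ and constants $A_0,K_0$ with the following property. Suppose that $K\ge K_0$, $A_0\le A\le K\alpha$, $(x,z)\in X\times Y$, and*

$$
\psi_K(x,z)\le F(\bar u),\qquad (x,y_j)\in\mathcal W\ \text{ for some }0\le j\le K/2 .
$$

*Then $(x,y_K)\in\mathcal N$, $y_K\in\hat S(x)$, and $F(x,y_K)=\psi_K(x,z)=F(\bar u)$.*

Taking $j=0$ shows that $\bar u$ minimizes $\psi_K$ on a neighborhood independent of $K$. Globally, we obtain the main result.

**Theorem 3.1 (Finite exactness).** *Under Assumption 3.1, generically and for every $\alpha\in(0,1/L]$, the following are equivalent.*

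1. *The relaxation (2) is tight.*
2. *There are $A_0,K_0$ such that $\psi_K$ is exact whenever $K\ge K_0$ and $A_0\le A\le K\alpha$.*

*In particular, under tightness the choice $A=K\alpha$ is exact for all large $K$.*

The follower may have saddle points, many local minima, and bifurcations as $x$ varies. Tightness cannot be dropped for this surrogate, since every LL stationary point is a fixed point of (3). It can be weakened by restricting the initialization.

Call (2) **locally tight** if each global solution of (1) has a neighborhood in which every feasible point of (2) with $F\le v^*$ is feasible for (1). For example, it suffices that $S(\bar x)=\{\bar y\}$ and $\nabla^2_{yy}f(\bar u)\succ0$ at each global solution. Indeed, for $x$ near $\bar x$, the set $S(x)$ then lies in a fixed ball around $\bar y$ on which $f(x,\cdot)$ is convex.

**Theorem 3.2.** *Under Assumption 3.1, the following holds generically. If (2) is locally tight, there are $\epsilon_0>0$, $A_0$ and $K_0$ such that, for every finite $\epsilon_0$-net $Z\subset Y$, the problem*

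$$
\min_{x\in X,\,z\in Y}\psi_K(x,z)\quad\text{s.t.}\quad f(x,z)\le f(x,w)\ \text{ for all }w\in Z
$$

*is exact in the sense of Definition 2.1 whenever $K\ge K_0$ and $A_0\le A\le K\alpha$.*

The net may be exponentially large in $m$, but it is chosen once and never refined. We next show that the long step is necessary.

**Theorem 3.3 (Sharp threshold).** *Under Assumption 3.1, suppose that (2) is tight and has a unique solution $\bar u$, which is regular with $\bar y\in\operatorname{int}Y$. Let $\mu>0$ be the least eigenvalue of $\nabla^2_{yy}f(\bar u)$.*

1. *If all steps in (3) are smaller than $1/\mu$, then $\min\varphi_N<v^*$ for every $N$.*
2. *If $N<m$, then $\min\varphi_N<v^*$ for every choice of steps.*
3. *For each fixed $A>1/\mu$, the surrogate $\psi_K$ is exact for all large $K$.*

Thus, in this setting, no schedule allowed in [1] is exact when $L\ge2\mu$.

### 3.2 Convergence of the Iterates at a Fixed Horizon

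We now drop genericity and allow manifolds of LL solutions, as in overparameterized models.

**Assumption 3.2.** The set $X$ is nonempty, closed and convex, and $Y=\mathbb R^m$. The gradient of $F$ and the Jacobian of $\nabla_yf$ are bounded and Lipschitz on $X\times\mathbb R^m$, with $\|\nabla^2_{yy}f\|\le L$. There is a closed set $M\subset X\times\mathbb R^m$, with nonempty fibers $M(x)$, on which $F$ is bounded below. For some $0<\mu\le L$ and $\Lambda\ge1$:

1. At each $(x,p)\in M$, we have $\nabla_yf=0$, and $\nabla^2_{yy}f$ has spectrum in $\{0\}\cup[\mu,L]$. Near $p$, the set $M(x)$ is a $C^1$ submanifold whose tangent space at $p$ is the kernel of this Hessian.
2. $\operatorname{dist}(p,M(x'))\le\Lambda\|x-x'\|$ for all $(x,p)\in M$ and $x'\in X$.

If $f(x,\cdot)$ satisfies the PL inequality $\|\nabla_yf\|^2\ge2\mu(f-\min_yf)$, both items hold with $M$ equal to the feasible set of (1). Item 1 is the Morse–Bott property of $C^2$ PL functions [20]. Item 2 follows from the error bound $\mu\operatorname{dist}(y,S(x))\le\|\nabla_yf(x,y)\|$ [21]. Both items also hold for a smooth branch of nondegenerate local minimizers over a compact $X$.

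Put $\kappa=L/\mu$ and $P_k(t)=\prod_{i<k}(1-\alpha_it)$. Call a schedule **enclosing** if

$$
\max_{1\le k\le N}\langle c,P_k(H)e\rangle\ge0
$$

for all $H\in\mathbb S^m$ with spectrum in $\{0\}\cup[\mu,L]$, all $c\in\mathbb R^m$, and all $e\in\operatorname{range}H$.

**Lemma 3.3.** *Each of the following schedules is enclosing:*

1. *the schedule (4) with $\alpha=1/L$, $K\ge4m\kappa\log(8\kappa)$ and any $A\ge2/\mu$, such as $A=K\alpha$;*
2. *$m+1$ steps of size $1/\mu$.*

Call $u$ **$\epsilon$-stationary** if some $\hat u\in M$ satisfies

$$
\|u-\hat u\|\le\epsilon,\qquad \operatorname{dist}\big(-\nabla F(\hat u),\hat N_M(\hat u)\big)\le\epsilon,
$$

where $\hat N_M$ is the Fréchet normal cone. For PL followers, the case $\epsilon=0$ is first-order stationarity for (1), including the leader's choice among the LL solutions.

**Theorem 3.4 (No truncation bias).** *Let Assumption 3.2 hold, and fix an enclosing schedule. Take $0<\theta\le(128\kappa\Lambda)^{-2}$ and $\rho$ sufficiently large. There is $\delta>0$ such that, for any $x^0\in X$, any $z^0$ with $\operatorname{dist}(z^0,M(x^0))\le\delta$, and any $0<\eta_t\le1/(\rho L)$, Algorithm 1 satisfies the following.*

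1. *If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, every limit point of $(x^t,z^t)$ is $0$-stationary.*
2. *If $\eta_t=1/(\rho L\sqrt T)$, one of the first $T$ iterates is $O(T^{-1/4})$-stationary.*

Explicit values of $\rho$ and $\delta$ appear in Appendix B.2. None of $N,\theta,\rho,\delta$ depends on the accuracy. For PL followers, one preliminary run of gradient descent supplies $z^0$. The methods of [9, 10] have faster rates for their own stationarity measures. The point here is that back-propagation through a fixed number of steps has no error floor, in contrast to the standard method analyzed in [5].

## 4 Worked Examples

### 4.1 A Surrogate in Closed Form

Let $X=[0,2]$, $Y=[-3,3]$, $F=\frac12x^2-y$, $f=\frac12(y-x)^2$ and $\alpha=\frac12$. The solution is $(1,1)$. With short steps only, $y_k=x+2^{-k}(z-x)$, and $\varphi_N$ is minimized at $z=3$, $x=1-2^{-N}$. With $K=1$ and $A=2$,

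$$
\psi_1(x,z)=\tfrac12x^2-x+\tfrac12|z-x| .
$$

Three steps therefore give an exact reformulation.

### 4.2 The Non-convex Example of [1]

Let $X=[1,10]$, $Y=[-2,2]$, $F=x+xy$ and $f=-\sin(xy)$. Checking the zeros of $\cos(xy)$ and the two endpoints shows that (2) has the unique solution $\bar u=(11\pi/4,-2)$. Since $f(\bar u)=-1$, the relaxation is tight.

Here $\bar g=0$ although a bound is active, so strict complementarity fails. We have $\mathcal C=\mathbb R_+$, $\mathcal E=\mathbb R\times\{0\}$, $DG(\bar u)=(-2\bar x,\bar x^2)$ and $\nabla F(\bar u)=(-1,\bar x)$. Conditions (R1)–(R4) hold with $\lambda=1/(2\bar x)$ and $\zeta=(0,\bar x/2)$. The proof of Theorem 3.1 therefore gives finite exactness without perturbing the data.

### 4.3 The Role of the Hypotheses

Some exceptional data must be excluded. Take $Y=[-1,1]$, $f=y^2/2$, $F=-y^2$, $\alpha=\frac12$ and $A>1$. Every $z\ne0$ gives $\psi_K<0=v^*$.

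Curved constraints can prevent overshooting. On the unit disk in the $(s,t)$-plane, take $f=-s-t^2/4$ and $F=t$. The only LL stationary point is $(1,0)$. Projected steps of any positive size preserve $t<0$, so no schedule is exact.

## 5 Conclusion

One long step turns the asymptotic approximation of [1] into an exact finite reformulation for generic problems on polytopes. The same mechanism removes the bias of the outer iteration for PL followers. Three limitations remain. The horizon in Theorem 3.1 is not explicit. Binding ties between distinct global LL minimizers violate local tightness and are not covered. Convergence of the iterates is proved only under Assumption 3.2.

## Appendix A. Proofs for Section 3.1

We use two elementary facts about polytopes.

**(P1)** Near $\bar u$, the set $X\times Y_0$ coincides with $\bar u+\mathcal T$.

**(P2)** For $g$ near $\bar g$, the minimizers of $\langle g,\cdot\rangle$ on $Y$ are those of $\langle\Pi g,\cdot\rangle$ on $Y_0$.

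The second holds because vertices outside $Y_0$ are strictly suboptimal for $\bar g$ (compare [22]). Consequently, a point $u$ near $\bar u$ is feasible for (2) in each of the cases

$$
u\in\bar u+\mathcal T,\ G(u)=0;\qquad\text{or}\qquad u\in\bar u+\mathcal E,\ G(u)\in\mathcal C^*. \tag{6}
$$

We write $u_k=(x,y_k)$. Every short step satisfies the standard descent inequality

$$
\|y_{k+1}-y_k\|^2\le2\alpha\big(f(u_k)-f(u_{k+1})\big). \tag{7}
$$

### A.1 Proof of Lemma 3.1

Write $F^0,f^0$ for the unperturbed data. Define the *type* of $\bar u$ to be the face $Y_0$ together with the smallest faces of $X$ and $Y$ containing $\bar x$ and $\bar y$. The type determines $V,\mathcal C,\mathcal T,\mathcal E$ and the affine space $U=\bar u+\mathcal E$. There are finitely many types, so we fix one.

**Condition (R1).** Consider the smooth map

$$
U\times V^\perp\times\mathbb S^m\ni(u,g,Q)\longmapsto\big(g-\nabla_yf^0(u)-Qy,\ Q\big).
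$$

It sends $(\bar u,\bar g,Q)$ to $(b,Q)$, and its derivative there is onto exactly when (R1) holds. By Sard's theorem, for almost every $(b,Q)$, condition (R1) holds at every feasible point of this type.

**Multipliers.** Suppose that (R1) holds at a local solution $\bar u$. By (6), $\bar u$ locally minimizes $F$ on $\{u\in U:G(u)=0\}$. Hence $\nabla F(\bar u)=DG(\bar u)^\top\lambda+\zeta$ for some $\lambda\in V$ and $\zeta\in\mathcal E^\perp$.

Take $w\in\mathcal T$ and $\nu\in\mathcal C^*$, at least one of them zero. The implicit function theorem gives a smooth curve $u(t)\in\bar u+tw+\mathcal E$ with $u(0)=\bar u$ and $G(u(t))=t\nu$. By (6), it is feasible for small $t\ge0$. Therefore

$$
0\le\langle\nabla F(\bar u),u'(0)\rangle=\langle\lambda,\nu\rangle+\langle\zeta,w\rangle .
$$

Thus $\lambda\in\mathcal C$ and $\zeta\in\mathcal T^*$.

**Exceptional sets.** On $U\times V^\perp\times V\times\mathcal E^\perp\times\mathbb S^m$, define $\Theta(u,g,\lambda,\zeta,Q)=(a,b,Q)$ by

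$$
a=DG(u)^\top\lambda+\zeta-\nabla F^0(u),\qquad b=g-\nabla_yf^0(u)-Qy.
$$

This is well defined because $DG$ depends on the perturbation only through $Q$. The map $\Theta$ is smooth between spaces of equal dimension, so it sends null sets to null sets. The following subsets of its domain are null.

1. The set where $\lambda$ lies on the relative boundary of $\mathcal C$, or $\zeta$ on that of $\mathcal T^*$.
2. The set where the compression of $H$ to the span of some nonzero face of $\mathcal C$ is singular. For fixed $u$, each of these finitely many determinants is a nonzero polynomial in $Q$.
3. The set where (R4) fails for $c=H\lambda+\Pi\zeta_y$. For fixed $(u,\zeta)$, the determinant of $(H^ic)_{i<\dim V}$ is a polynomial in $(\lambda,Q)$. To see that it is nonzero, choose $Q$ so that $H$ is invertible with simple spectrum. Then choose $\lambda$ so that $c$ has a nonzero component along every eigenvector.

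Outside the images of these sets, (R2) and (R4) hold.

**Condition (R3).** Local minimality of $\bar y$ gives $\langle Hw,w\rangle\ge0$ on $\mathcal C$. Suppose equality holds at some $w\ne0$, lying in the relative interior of a face $\mathcal C'$. Then $w$ minimizes this quadratic form on $\mathcal C'$, so $Hw\perp\operatorname{span}\mathcal C'$. This was excluded in item 2. ∎

### A.2 Proof of Lemma 3.2

Put $\bar v=F(\bar u)$ and assume $A\ge\alpha$. Steps 1–3 hold in a fixed small neighborhood of $\bar u$. Constants $C$, and those implicit in $O(\cdot)$, are independent of $K$, $A$ and the trajectory.

**Step 1: a multiplier inequality.** Let $q(u)$ be the orthogonal projection of $u-\bar u$ onto $\mathcal E^\perp$, and put

$$
r(u)=\|q(u)\|+\|G(u)\|.
$$

By (R1), the map $(q,G)$ into $\mathcal E^\perp\times V$ is a submersion at $\bar u$. Complete it to a coordinate chart. Let $\Sigma=\{q=0,\ G=0\}$, and let $\sigma(u)\in\Sigma$ be obtained by setting these two coordinates to zero. Then $\|u-\sigma(u)\|\le Cr(u)$. By (6), nearby points of $\Sigma$ are feasible for (2), so $F\ge\bar v$ on them.

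Integrating along a segment in the chart gives

$$
F(u)-F(\sigma(u))=\langle\zeta(u),q(u)\rangle+\langle\lambda(u),G(u)\rangle,
$$

where $\zeta(\cdot),\lambda(\cdot)$ are smooth and equal the multipliers of (R2) at $\bar u$. If $u\in X\times Y_0$, then $q(u)\in\mathcal T\cap\mathcal E^\perp$. Since the multipliers are relatively interior, there is $\gamma>0$ such that, for all such $u$ near $\bar u$,

$$
F(u)\ge\bar v+\gamma\|q(u)\|+\langle\lambda(u),G(u)\rangle,\qquad 
\langle\lambda(u),\nu\rangle\ge\gamma\|\nu\|\quad(\nu\in\mathcal C^*). \tag{8}
$$

Below, a subscript $k$ on $q,G,r,\lambda,H,c$ means evaluation at $u_k$.

**Step 2: the form of one step.** Suppose that $u_k$ and $u_{k+1}$ are near $\bar u$. The point $y_{k+1}$ minimizes $\langle g,\cdot\rangle$ on $Y$, where

$$
g=\nabla_yf(u_k)+(y_{k+1}-y_k)/\alpha_k .
$$

Since $\alpha_k\ge\alpha$, the vector $g$ is near $\bar g$. By (P2), $y_{k+1}\in Y_0$. By (P1), every direction in $\mathcal C$ is feasible at $y_{k+1}$, so $\nu_k:=\alpha_k\Pi g\in\mathcal C^*$. If also $y_k\in Y_0$, then

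$$
y_{k+1}=y_k-\alpha_kG_k+\nu_k. \tag{9}
$$

We also record that, for $(x',p)\in\Sigma$, nonexpansiveness of the projection gives

$$
\|y_{k+1}-p\|\le C\alpha_k\|u_k-(x',p)\|, \tag{10}
$$

because $p$ is a fixed point of the step at $x'$. This bound does not require $u_{k+1}$ to be near $\bar u$.

**Step 3: stability of short steps.** Take $(x',p)\in\Sigma$ near $\bar u$ and $y\in Y_0$ near $\bar y$. Let $y^\circ$ be the result of a short step from $y$ at parameter $x'$. By Step 2, $y^\circ$ is near $\bar y$ and lies in $Y_0$. Hence both $y-p$ and $y^\circ-p$ belong to $\mathcal C$.

By (R3) and continuity, $h=f(x',\cdot)$ is $\mu_0$-strongly convex on the segments $[p,y]$ and $[p,y^\circ]$, for a fixed $\mu_0\in(0,1/\alpha)$. Its derivative at $p$ vanishes along $V$. Together with the descent lemma and the projection inequality, this gives

$$
\begin{aligned}
h(p)\le h(y^\circ)&\le h(y)+\langle\nabla h(y),p-y\rangle+\frac{\|y-p\|^2-\|y^\circ-p\|^2}{2\alpha}\\
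&\le h(p)+\frac{(1-\alpha\mu_0)\|y-p\|^2-\|y^\circ-p\|^2}{2\alpha}.
\end{aligned}
$$

Thus $\|y^\circ-p\|\le\chi\|y-p\|$, where $\chi=\sqrt{1-\alpha\mu_0}<1$.

Replacing $x'$ by $x$ changes the step by at most $C\|x-x'\|$. Therefore, if $u_k\in X\times Y_0$ and $(x',p)\in\Sigma$ are close enough to $\bar u$, any run of short steps from $u_k$ stays in $X\times Y_0$ and satisfies

$$
\|y_{k+i}-p\|\le\chi^i\|y_k-p\|+C\|x-x'\|. \tag{11}
$$

This follows by induction, since the bound itself keeps the iterates in the required neighborhood. Taking $(x',p)=\sigma(u_k)$ gives

$$
\|y_{k+i}-y_k\|+r_{k+i}\le Cr_k. \tag{12}
$$

By Step 2 and (12), we can choose $\mathcal W$ so that all $u_k$ with $j<k\le K$ lie in $X\times Y_0$ and in any prescribed neighborhood of $\bar u$. In particular, we may assume $u_K\in\mathcal N$.

**Step 4: telescoping.** Suppose that $j<k<l\le2K+1$ and that $u_k,\dots,u_l$ lie in $X\times Y_0$ near $\bar u$. Multiply the first inequality of (8) at $u_i$ by $\alpha_i$, replace $\lambda_i$ by $\lambda_k$, and substitute (9). Summing and using the second inequality of (8), we obtain

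$$
\sum_{i=k}^{l-1}\Big[\alpha_i\big(\bar v-F(u_i)\big)+\gamma\alpha_i\|q_i\|+\gamma\|\nu_i\|\Big]
\le\langle\lambda_k,y_l-y_k\rangle+C\sum_{i=k}^{l-1}\alpha_i\|y_i-y_k\|\,\|G_i\|. \tag{13}
$$

Every term on the left is nonnegative, because $\psi_K(x,z)\le\bar v$. This is where the maximum over the trajectory is used.

**Step 5: $r_K$ is exponentially small.** Consider a window with $j<k$ and $k+J\le K$. By (12), the right side of (13) for this window is at most $C(r_k+Jr_k^2)$.

The segment from $y_k$ to $y_{k+J}$ is parallel to $V$ and has length $O(r_k)$. On it, $\|G\|=O(r_k)$. Hence $f(u_k)-f(u_{k+J})\le Cr_k^2$. By (7) and Cauchy–Schwarz,

$$
\sum_{i=k}^{k+J-1}\|y_{i+1}-y_i\|\le C\sqrt J\,r_k.
$$

Combining these bounds with (9) gives $\sum_{i=k}^{k+J-1}r_i\le C(\sqrt J\,r_k+Jr_k^2)$. By (12), $r_{k+J}\le Cr_i$ for every $i$ in the window. Averaging yields

$$
r_{k+J}\le C(J^{-1/2}+r_k)\,r_k.
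$$

Fix $J$ large and then $\mathcal W$ small, so that the right side is at most $r_k/2$. Iterating from $k=j+1$, and using (12) on the last incomplete window, gives $r_K\le C2^{-K/(2J)}$. Write $r=r_K$. Choose $K_0>m$ so large that $K^3r\le1$ whenever $K\ge K_0$.

**Step 6: the long step.** Let $(x',p)=\sigma(u_K)$. By (10), $\|y_{K+1}-p\|\le CKr\le C/K^2$. After increasing $K_0$, Steps 2 and 3 apply to the rest of the trajectory. Thus

$$
\|y_{K+1+i}-y_K\|\le C(K\chi^i+1)r\qquad(0\le i\le K).
$$

In particular, $\|y_{2K+1}-y_K\|\le Cr$. All intermediate displacements and values of $G$ are $O(Kr)$, and the steps from index $K$ onward sum to at most $2K\alpha$. So the right side of (13), with $k=K$ and $l=2K+1$, is at most $Cr+CK^3r^2\le C'r$. Consequently,

$$
A\|q_K\|\le Cr,\qquad \|\nu_i\|+|F(u_i)-\bar v|\le Cr\quad(K\le i\le2K). \tag{14}
$$

Put $e_i=y_{K+1+i}-y_K\in V$. Since $\|e_i\|^2=O(K^2r^2)=O(r)$, Taylor expansion at $u_K$, together with (9) and (14), gives

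$$
e_{i+1}=(I-\alpha H_K)e_i+O(r),\qquad\langle c_K,e_i\rangle=O(r)\qquad(0\le i<\dim V).
$$

Hence $\langle(I-\alpha H_K)^ic_K,e_0\rangle=O(r)$ for these $i$. By (R4), the vectors $(I-\alpha H_K)^ic_K$ form a basis of $V$ whose inverse matrix is uniformly bounded near $\bar u$. Therefore $\|e_0\|\le Cr$. This also holds when $V=\{0\}$.

On the other hand, $e_0=-AG_K+\nu_K$. By (14),

$$
Ar=A\|q_K\|+A\|G_K\|\le C_1r,
$$

with $C_1$ independent of $A$ and $K$. Taking $A_0>\max\{C_1,\alpha\}$ forces $r=0$. Thus $u_K\in\Sigma$, so $u_K$ is feasible for (2) and $\bar v\le F(u_K)\le\psi_K(x,z)\le\bar v$. ∎

### A.3 Proof of Theorem 3.1

Take data for which Lemma 3.1 holds, and suppose that (2) is tight. The solution set $\Omega$ of (1) is compact and consists of regular solutions of (2). Cover it by finitely many neighborhoods from Lemma 3.2. Let $\mathcal W$ be their union, and let $A_0,K_0$ be the largest of their constants.

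Put $R(u)=y-\operatorname{Proj}_Y(y-\alpha\nabla_yf(u))$. This map is continuous and vanishes exactly on the feasible set of (2). By compactness, there is $\eta>0$ such that $F(u)\le v^*$ and $\|R(u)\|\le\eta$ imply $u\in\mathcal W$. By (7), every trajectory satisfies

$$
\min_{1\le j\le K/2}\|R(u_j)\|^2\le\frac{2\alpha\,(\max_{X\times Y}f-\min_{X\times Y}f)}{\lfloor K/2\rfloor}.
$$

Increase $K_0$ so that this is at most $\eta^2$. If $\psi_K(x,z)\le v^*$, Lemma 3.2 now applies and gives $\psi_K(x,z)=v^*$ and $u_K\in\Omega$. Conversely, each point of $\Omega$ generates a constant trajectory with value $v^*$. Hence $\psi_K$ is exact.

For the other implication, suppose that $\psi_K$ is exact, and let $u$ solve (2). Its trajectory is constant, so $\psi_K(u)=F(u)\le v^*=\min\psi_K$. Exactness gives $u\in\Omega$. ∎

### A.4 Proof of Theorem 3.2

By local tightness, each point of the solution set $\Omega$ of (1) is a local solution of (2). It is therefore generically regular. Construct $\mathcal W$ as in A.3, taking each $\mathcal N$ in Lemma 3.2 to be the neighborhood given by local tightness.

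Suppose that $(x,z)$ satisfies the net constraints and $\psi_K(x,z)\le v^*$. By (7),

$$
f(u_1)\le f(x,z)\le\min_Yf(x,\cdot)+C\epsilon_0,\qquad F(u_1)\le v^*.
$$

For small $\epsilon_0$, compactness gives $u_1\in\mathcal W$. Lemma 3.2 and local tightness then give $\psi_K(x,z)=v^*$ and $u_K\in\Omega$. Conversely, every point of $\Omega$ satisfies the net constraints and generates a constant trajectory. ∎

### A.5 Proof of Theorem 3.3

Here $V=\mathcal C=\mathbb R^m$. Write $H=H(\bar u)$ and $c=c(\bar u)$. For a fixed schedule and small $t>0$, no projection is active along the trajectory from $(\bar x,\bar y+te)$, and

$$
F(\bar x,y_k)=v^*+t\langle c,P_k(H)e\rangle+O(t^2).
$$

For parts 1 and 2, it suffices to find $e$ that makes all the linear terms negative.

**Part 1.** Let $e$ be an eigenvector for $\mu$. By (R4), $\langle c,e\rangle\ne0$, and we choose the sign of $e$ to make it negative. Every $P_k(\mu)$ is positive, so this $e$ works.

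**Part 2.** The polynomials $P_1,\dots,P_N$ have distinct degrees below $m$. By (R4), the vectors $P_k(H)c$ are linearly independent. Choose $e$ with $\langle P_k(H)c,e\rangle=-1$ for all $k$.

**Part 3.** Put $B=I-\alpha H$ and $\tau=1-\alpha/A$, so that $\|B\|=1-\alpha\mu<\tau$. Suppose that $\langle c,e\rangle\le0$ and $\langle c,B^i(I-AH)e\rangle\le0$ for all $i\ge0$. With $s_i=\langle c,B^ie\rangle$, identity (5) shows that $\tau^{-i}s_i$ is nonpositive and nonincreasing. It also tends to zero, so it vanishes identically. By (R4), $e=0$.

By compactness of the unit sphere, there are therefore $J$ and $\gamma>0$ with

$$
\max\Big\{\langle c,e\rangle,\ \max_{0\le i\le J}\langle c,B^i(I-AH)e\rangle\Big\}\ge2\gamma\|e\|\qquad\text{for all }e.
$$

Let $y(x)$ be the smooth branch of stationary points through $\bar u$. Expand the long step and the next $J$ steps around $y(x)$. For $K\ge J$ and $u_K$ in a neighborhood of $\bar u$ independent of $K$, we obtain

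$$
\psi_K(x,z)\ge F(x,y(x))+\gamma\|y_K-y(x)\|\ge v^*+\gamma\|y_K-y(x)\|.
$$

For large $K$, the compactness argument of A.3 and the bound (12) place $u_K$ in this neighborhood whenever $\psi_K(x,z)\le v^*$. Then $y_K=y(x)$ and $F(u_K)=\psi_K(x,z)=v^*$, so $u_K=\bar u$. ∎

## Appendix B. Proofs for Section 3.2

### B.1 Proof of Lemma 3.3

**Part 1.** Suppose that all the numbers $\langle c,P_k(H)e\rangle$ are negative. Since $e\in\operatorname{range}H$, we can write

$$
s_i:=\langle c,(I-\alpha H)^{K+i}e\rangle=\sum_{j=1}^{d}a_jt_j^i,
$$

with $d\le m$ distinct nodes $t_j\in[0,\chi]$, where now $\chi=1-1/\kappa$. By (5), $s_0<0$ and $s_{i+1}<\tau s_i$ for $0\le i\le K$, where $1-1/(2\kappa)\le\tau<1$. Hence

$$
|s_K|\ge\tau^K\max_{i<d}|s_i|>0. \tag{15}
$$

Let $\sum_{i<d}b_it^i$ interpolate $t^K$ at the nodes. Then $s_K=\sum_{i<d}b_is_i$. In Newton's interpolation formula, the divided difference of order $j$ has absolute value at most $\binom Kj\chi^{K-j}$. The absolute coefficients of the corresponding product of $j$ linear factors sum to at most $2^j$. With $h=1/(4\kappa)$, we have $\chi+h\le\tau-h\le\tau e^{-h}$. Therefore

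$$
\sum_{i<d}|b_i|\le\sum_{j<d}\binom Kj\chi^{K-j}2^j\le(2/h)^{m-1}(\chi+h)^K\le(8\kappa)^{m-1}e^{-K/(4\kappa)}\tau^K<\tau^K .
$$

This contradicts (15).

**Part 2.** The eigenvalues $t_j$ of $B=I-H/\mu$ on $\operatorname{range}H$ are nonpositive. So the polynomial $t\prod_j(t-t_j)=\sum_{k=1}^{m+1}w_kt^k$ has nonnegative coefficients, not all zero. It annihilates $B$ on this range. Hence $\sum_kw_k\langle c,B^ke\rangle=0$, and some $\langle c,B^ke\rangle$ is nonnegative. ∎

### B.2 Proof of Theorem 3.4

We adapt the Moreau envelope argument of [19], using the envelope of the true constrained problem.

Put $\phi_k(x,z)=F(x,y_k(x,z))$. By the chain rule, there are $\Gamma,\ell>0$ such that $\nabla F$ and all $\nabla\phi_k$, $k\le N$, are bounded by $\Gamma$ and $\ell$-Lipschitz. Let $L_2$ be a Lipschitz constant of $\nabla^2_{yy}f$. Choose

$$
\beta\ge\max\{2\ell,\ 576L_2\Gamma/\mu\},\qquad\rho=4\beta/\mu,\qquad\delta=\Gamma/\beta .
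$$

Consider one iteration from $u=(x,z)$ to $u^+=(x^+,z^+)$, with step $\eta$ and gradient $g=\nabla\phi_{\bar k}(u)$. Let $p$ be a point of $M(x)$ nearest to $z$. Put $e=z-p$, $d=\|e\|$ and $H=\nabla^2_{yy}f(x,p)$. The vector $e$ is normal to $M(x)$ at $p$, so $e\in\operatorname{range}H$. Moreover,

$$
\|\nabla_yf(u)-He\|\le\tfrac12L_2d^2. \tag{16}
$$

**Step 1: the bound $d\le\delta$ is preserved.** We have $L_2\delta\le\mu$, $\eta\rho L\le1$ and $\Lambda\theta\le1$. If $d\le\delta$, then (16) gives

$$
\operatorname{dist}(z^+,M(x^+))\le\|z^+-p\|+\Lambda\|x^+-x\|\le(1-2\eta\beta)d+2\eta\Gamma\le\delta .
$$

In particular, the direction $\tilde g=g+(0,\rho\nabla_yf(u))$ always satisfies $\|\tilde g\|\le\Gamma+\rho L\delta\le5\kappa\Gamma$.

**Step 2: the pessimistic gradient.** Define

$$
|(x,z)|^2=\|x\|^2/\theta+\|z\|^2,\qquad W(u)=\min_{w\in M}\Big\{F(w)+\frac\beta2|u-w|^2\Big\}.
$$

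The minimum is attained, because $M$ is closed and $F$ is bounded below on it. Let $\hat u=(\hat x,\hat y)$ be a minimizer, and put $D=|u-\hat u|\ge\|u-\hat u\|$.

Every $\phi_k$ equals $F$ on $M$, and $\nabla_z\phi_k(x,p)=P_k(H)\nabla_yF(x,p)$. The enclosing property, followed by the optimality of $\hat u$, gives

$$
\phi_{\bar k}(u)\ge F(x,p)-\frac\ell2d^2\ge F(\hat u)+\frac\beta2D^2-\frac{\beta+\ell}2d^2 .
$$

Since $\phi_{\bar k}(\hat u)=F(\hat u)$ and $\beta\ge2\ell$, it follows that

$$
\langle g,u-\hat u\rangle\ge\phi_{\bar k}(u)-F(\hat u)-\frac\ell2D^2\ge\frac\beta4D^2-\beta d^2. \tag{17}
$$

**Step 3: the warm start.** Choose $p'\in M(x)$ with $\|p'-\hat y\|\le\Lambda\sqrt\theta D\le D$. Then $d\le\|z-p'\|\le2D$ and $\|p-p'\|\le4D$. The LL gradient vanishes at both $p$ and $p'$, so $\|H(p-p')\|\le8L_2D^2$.

Write $z-\hat y=e+(p-p')+(p'-\hat y)$ and use (16). This gives

$$
\langle\nabla_yf(u),z-\hat y\rangle\ge\mu d^2-9L_2dD^2-2L\Lambda\sqrt\theta D^2 .
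$$

Our choices ensure $9\rho L_2d\le\beta/16$ and $2\rho L\Lambda\sqrt\theta\le\beta/16$. Multiplying by $\rho$ and adding (17), we obtain

$$
\langle\tilde g,u-\hat u\rangle\ge\beta D^2/8 .
$$

**Step 4: descent.** By nonexpansiveness of $\operatorname{Proj}_X$,

$$
W(u^+)\le F(\hat u)+\frac\beta2|u^+-\hat u|^2\le W(u)-\frac{\eta\beta^2}8D^2+13\beta\kappa^2\Gamma^2\eta^2 .
$$

Summing over the iterates $u^t=(x^t,z^t)$ yields

$$
\frac{\beta^2}8\sum_{t<T}\eta_tD_t^2\le W(u^0)-\inf_MF+13\beta\kappa^2\Gamma^2\sum_{t<T}\eta_t^2. \tag{18}
$$

Optimality of $\hat u$ gives

$$
\beta\big((x-\hat x)/\theta,\ z-\hat y\big)\in\nabla F(\hat u)+\hat N_M(\hat u).
$$

Hence $u^t$ is $\max\{1,\beta/\sqrt\theta\}D_t$-stationary, and (18) proves part 2.

**Step 5: limit points.** Under the hypotheses of part 1, (18) gives $\sum\eta_tD_t^2<\infty$. Let $u^\infty$ be a limit point. Suppose that, for some $\epsilon>0$, we had $D_t\ge\epsilon$ for all large $t$ with $\|u^t-u^\infty\|\le\epsilon$.

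The iterates either stay in this ball eventually, or pass infinitely often from the ball of radius $\epsilon/2$ to the exterior of the larger ball. Since $\sum\eta_t=\infty$ and $\|u^{t+1}-u^t\|\le5\kappa\Gamma\eta_t$, in both cases the steps $\eta_t$ taken inside the larger ball have infinite sum. This contradicts $\sum\eta_tD_t^2<\infty$.

So there is a subsequence along which $u^t\to u^\infty$ and $D_t\to0$. Then $u^\infty\in M$. Passing to the limit in the optimality of $\hat u$ gives

$$
F(u^\infty)\le F(w)+\frac\beta2|u^\infty-w|^2\qquad\text{for all }w\in M.
$$

Thus $-\nabla F(u^\infty)\in\hat N_M(u^\infty)$, which proves part 1. ∎
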